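# Nonparametric instrumental regression with dynamic treatments and right censored durations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the effect of an endogenous treatment process on a right censored duration. The treatment can change repeatedly in continuous time, and no selection equation is specified. Under rank invariance and no anticipation, a linear inequality at the true structure is shown to imply global identification up to a horizon set by censoring. We verify this inequality in two designs. If encouragements arrive at random dates and have some chance of being followed immediately, the counterfactual quantiles are identified for almost every feasible treatment path, and the structural hazard may depend on the whole treatment history. If there is only a categorical baseline instrument, a rank condition identifies the nonparametric cumulative exposure model, which contains the static instrumental quantile model and the rank preserving structural failure time model. In this second design the inverse problem is well posed, although the treatment has a continuum of values. We construct an estimator of the counterfactual survival curves that is $\sqrt n$-consistent and asymptotically Gaussian, and we prove that the bootstrap is valid.

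## 1 Introduction

Treatments that act on a duration often change while the duration is running. Job seekers enter training during their spell, and patients in a trial cross over to the other arm. The dates of these changes are usually related to the unobserved prognosis. The aim of this paper is to recover the causal effect of such a treatment nonparametrically, using instruments.

Beyhum, Florens and Van Keilegom (2022) study the model $T=\varphi(Z,U)$ under right censoring, for a treatment and an instrument that are categorical and fixed over time. They leave dynamic treatments and dynamic instruments open, and give the example of a treatment that starts at a random date. Beyhum, Centorrino, Florens and Van Keilegom (2024) take up this example. They obtain local identification along segments under bounded completeness. Their global result needs a stronger completeness condition, which involves every competing regression function. Since the inverse problem is ill posed, they estimate a parametric model.

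We prove three results.

1. **Dynamic instruments identify the unrestricted model** (Theorem 3.2). The treatment can switch any number of times, and its effect can depend on all past switches. The relevance condition is that encouragements are sometimes followed at once. We assume neither completeness nor monotonicity, and compliance may depend on $U$.
2. **A baseline instrument identifies the cumulative exposure model** (Theorem 3.3). This model has one unknown function per treatment state. For an on/off treatment, a binary instrument suffices.
3. **The cumulative exposure model is estimable at the rate $\sqrt n$** (Theorems 4.1 and 4.2). This covers the case where everybody starts untreated, in which the first stage vanishes at the origin.

Both identification results come from Theorem 3.1. Two observationally equivalent structures define two families of stopping times, and we bound the distance between these families by its own integral over lower ranks. In general nonparametric models, injectivity of the derivative does not even give local identification (Chen, Chernozhukov, Lee and Newey, 2014). Here, a quantitative form of injectivity gives global identification.

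Several ideas are borrowed. Rank invariance as an identifying restriction is from Chernozhukov and Hansen (2005). Florens and Simon (2010) describe dynamic instrumental models through stopping times. For a static discrete treatment, Feng (2020) shows that full rank at all quantiles implies global identification. Writing an effect as a sum over successive treatment changes, and describing it by a differential equation, are devices of structural nested models (Robins, 1992; Lok, 2017). Peng and Huang (2008) use a Volterra structure across quantile levels in censored quantile regression.

Other work on dynamic endogenous treatments relies on different restrictions. With a baseline instrument, Robins and Tsiatis (1991) and Bijwaard and Ridder (2005) use a finite-dimensional effect. Ying and Tchetgen Tchetgen (2023) estimate a time-varying effect at the rate $\sqrt n$ when it is additive on the hazard scale. With time-varying instruments, Michael et al. (2024) and Cui et al. (2023) require that unobserved confounders do not predict the compliance type. Han (2021) works in discrete time, with threshold selection equations and a second exclusion restriction. Van den Berg, Bonev and Mammen (2020) identify effects on compliers under one-sided noncompliance. Our assumptions do not nest all of these. In particular, we impose rank invariance, and immediate compliance is incompatible with the joint density assumed in the global result of Beyhum et al. (2024).

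Section 2 sets up the model. Sections 3 and 4 treat identification and estimation, and Section 5 concludes. The longer proofs are in Appendices A and B.

## 2 The model

A *treatment path* is a right-continuous map $z:\mathbb R_+\to\{0,\dots,L-1\}$ with finitely many jumps on bounded intervals. We write $z^t$ for the path frozen at $t$, and $z^{t-}$ for the path frozen just before $t$. The model is
$$T=\varphi(Z,U),\qquad U\sim \mathrm{Exp}(1),$$
where the random path $Z$ may depend on $U$. The potential duration under $z$ is $\varphi(z,U)$, and its $(1-e^{-u})$-quantile is $\varphi(z,u)$. We assume that
$$\varphi(z,u)=\int_0^u s(r,\varphi(z,r);z)\,dr \tag{2.1}$$
for some *speed* $s$. A speed is a measurable function with the following properties:

- $s(u,t;z)=s(u,t;z^t)$;
- $s$ is continuous in $u$ and bounded away from $0$ and $\infty$;
- $s$ is Lipschitz in $t$ between the jumps of $z$, uniformly in $(u,z)$.

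The inverse $\Lambda(z,\cdot)$ of $\varphi(z,\cdot)$ is the structural cumulative hazard. Equation (2.1) is solved uniquely from one switch to the next, so $\Lambda(z,t)=\Lambda(z^{t-},t)$. This is the no anticipation property. We freeze the treatment and the instrument just before $T$, and write
$$\tau(u)=\varphi(Z,u),\qquad s(u,t)=s(u,t;Z),\qquad \mathbb P_u=\mathbb P(\cdot\mid U=u).$$
Expectation under $\mathbb P_u$ is $\mathbb E_u$. One constant $B\ge1$ serves for the bounds on the true speed and in all assumptions below. The symbol $\lesssim$ denotes inequality up to a constant.

**Two models.** The *unrestricted model* contains all speeds. By taking $s=1/\lambda$, it includes every structural hazard $\lambda(t;z^t)$ that is bounded above and below and uniformly Lipschitz between switches.

The *cumulative exposure model* (Sedyakin, 1966; Nelson, 1980) has $s(u,t;z)=\varphi'_{z(t)}(u)$, with unknown functions $\varphi_0,\dots,\varphi_{L-1}$ vanishing at $0$. If $z$ enters state $\ell$ at date $t$ and $r=\Lambda(z,t)$, then until the next switch
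$$\varphi(z,u)=t+\varphi_\ell(u)-\varphi_\ell(r). \tag{2.2}$$
For constant paths this is the model of Beyhum et al. (2022). For proportional functions $\varphi_\ell$ it is the standard model of Robins and Tsiatis (1991).

**Two kinds of instrument.** Let $(\mathcal H_t)$ be the filtration generated by the treatment, the instrument and $N_t=I(T\le t)$.

A *baseline instrument* is a variable $W\in\{w_1,\dots,w_K\}$ that is observed at time $0$ and independent of $U$. In this case we set $\nu_t=0$.

A *dynamic instrument* is a family of counting processes $W^0,\dots,W^{L-1}$ without common jumps. A jump of $W^\ell$ is an encouragement to move to state $\ell$. Exogeneity means that the intensity $\pi^\ell_t\le B$ of $W^\ell$ in the filtration $\mathcal H_t\vee\sigma(U)$ is a function of the observed past only. In this case we set $\nu_t=\sum_\ell W_t^\ell$.

**Censoring.** The history is observed up to $Y=T\wedge C$, together with $\delta=I(T\le C)$. Given $\mathcal H_0$, the variable $C$ is independent of the uncensored history. We fix $c\in(0,\infty)$ such that $\mathbb P(C>c\mid\mathcal H_0)>0$.

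We use the following regularity condition throughout.

**(R)** There are a filtration $(\mathcal F_t)$ containing $(\mathcal H_t)$ and a counting process $J$ with $\mathcal F$-intensity at most $B$. The process $J$ jumps at every switch, at every encouragement and at $T$. The $\mathcal F$-compensator of $N$ is $\int_0^th_x\,dx$, where $h$ is right-continuous, lies in $[1/B,B]$ before $T$, vanishes from $T$ on, and is $B$-Lipschitz between the jumps of $J$.

The process $J$ may also count unobserved events, such as disease progression. As an example, let $\zeta$ be a frailty, and let the hazard $k(u,\zeta)$ of $U$ given $\zeta$ be bounded above and below. Suppose that $k$ and $s$ are Lipschitz in $u$, and that the switching intensities are arbitrary bounded functions of $\zeta$ and the observed past. Then (R) holds with $h_t=k(\Lambda(Z,t),\zeta)/s(\Lambda(Z,t),t)$ before $T$.

**Test processes.** Let $\kappa=1+B+B^2$. For a baseline instrument, $\mathcal X$ is the set of constant processes $X_t=b(W)$ with $|b|\le1$. For a dynamic instrument, $\mathcal X$ is the set of processes
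$$X_t=x_0+\sum_\ell\int_0^{t\wedge c}\xi_x^\ell\,(dW_x^\ell-\pi_x^\ell\,dx), \tag{2.3}$$
where $x_0\in\mathbb R$, $\xi$ is $\mathcal H$-predictable, $|X_t|\le\kappa^{\nu_t}$ and $|\xi_t^\ell|\le\kappa^{\nu_{t-}}$.

A counting process with bounded intensity has all exponential moments, so (2.3) is a martingale given $U$. For both kinds of instrument, $\mathbb E[X_T\mid U]=\mathbb E X_0$. Hence
$$\mathbb E[X_T\,I(T\le\tau(u))]=(1-e^{-u})\,\mathbb EX_0\qquad\text{for all }X\in\mathcal X. \tag{2.4}$$

The next lemma is a dynamic counterpart of the hazard equation of Beyhum et al. (2022). It is proved in Appendix A.

**Lemma 2.1.** *Assume (R).*

*(i) For almost every $u$, all nonnegative $\mathcal H$-predictable processes $\xi$ satisfy*
$$e^{-u}\,\mathbb E_u[\xi_T]=\mathbb E\big[\xi_{\tau(u)}h_{\tau(u)}s(u,\tau(u))\big].$$

*(ii) Let $\tilde s$ be a speed, with regression function $\tilde\varphi$ and $\tilde\tau(u)=\tilde\varphi(Z,u)$. If $\tilde\tau$ satisfies (2.4) for all $u<v$, then*
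$$\mathbb E\big[X_{\tilde\tau(u)}h_{\tilde\tau(u)}\tilde s(u,\tilde\tau(u))\big]=e^{-u}\,\mathbb EX_0\qquad\text{for all }u<v,\ X\in\mathcal X.$$

## 3 Identification

### 3.1 The censoring horizon

Under (R), $\mathbb P(Y>c\mid\mathcal H_0)>0$. The product-limit formula therefore identifies the conditional law of $C$ on $[0,c]$, and inverse weighting identifies the law of the uncensored history stopped at $c$.

A *rival* is a speed $\tilde s$ in the model, together with a distribution that satisfies the instrument assumption and generates this same stopped law. A rival need not satisfy (R) or any relevance condition, and its speed has its own bounds.

Let $u_0$ be the essential infimum of $\Lambda(Z,c)$ on $\{T>c\}$. Then $T\wedge\tau(u)\le c$ almost surely for $u\le u_0$. For a static treatment, $u_0=\min_\ell\varphi_\ell^{-1}(c)$, which is the horizon of Beyhum et al. (2022). Since $u_0\ge c/B$, the horizon can be taken arbitrarily large when censoring has unbounded support. We fix $\bar u\in(0,u_0]$.

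### 3.2 Global identification

For a speed $\tilde s$, define its relative deviation along the true quantile:
$$g_u(z)=\frac{\tilde s(u,\varphi(z,u);z)}{s(u,\varphi(z,u);z)}-1 .$$

**(L)** For every speed $\tilde s$ in the model there is a constant $c_1$ such that, for almost every $u<\bar u$,
$$\mathbb E_u\big[\kappa^{\nu_T}|g_u(Z)|\big]\le c_1\sup_{X\in\mathcal X}\big|\mathbb E_u[g_u(Z)X_T]\big| .$$

This is a lower bound on a linear operator, evaluated at the true distribution only.

**Theorem 3.1.** *Under (R) and (L), every rival satisfies, almost surely,*
$$T\wedge\tilde\varphi(Z,u)=T\wedge\varphi(Z,u)\qquad\text{for all }u\le\bar u.$$
*Moreover, $g_u(Z)=0$ holds $\mathbb P_u$-almost surely for almost every $u<\bar u$.*

**Proof.** Define $\tilde u_0$ as $u_0$, with $\tilde\Lambda$ in place of $\Lambda$, and let $v=\bar u\wedge\tilde u_0$. The number $\tilde u_0$ depends only on $\tilde s$ and the stopped law. So does the left side of (2.4) for $\tilde\tau$, when $u<v$. Hence Lemma 2.1(ii) applies to both $\tau$ and $\tilde\tau$ on $[0,v)$, under the true distribution. Put
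$$\omega_t=\kappa^{\nu_t}I(t<T),\qquad\Omega(t)=\int_0^t\omega_x\,dx,\qquad D(u)=\mathbb E\big|\Omega(\tilde\tau(u))-\Omega(\tau(u))\big| .$$
The function $D$ is bounded on $[0,v]$.

*Step 1: a comparison inequality.* Let $\Xi$ be a right-continuous process with $|\Xi_t|\lesssim\omega_t$, whose Lipschitz constant between jumps of $J$ is $\lesssim\omega_t$. For $\sigma\le\sigma'$,
$$|\Xi_{\sigma'}-\Xi_\sigma|\lesssim\int_\sigma^{\sigma'}\omega_t\,dt+\int_{(\sigma,\sigma']}\omega_{t-}\,dJ_t .$$
By no anticipation, $\tau(u)$ and $\tilde\tau(u)$ are bounded stopping times. Take $\sigma$ and $\sigma'$ to be their minimum and maximum. Since $J$ has bounded intensity,
$$\mathbb E\big|\Xi_{\tilde\tau(u)}-\Xi_{\tau(u)}\big|\lesssim D(u). \tag{3.1}$$

*Step 2: the speeds are close.* The time $\tau(u)$ is announced by $\tau(r)$, $r\uparrow u$, so $J$ almost surely does not jump at $\tau(u)$. Apply Lemma 2.1(i) to the positive and negative parts of $g_u(Z^{t-})X_{t-}$, and then apply Lemma 2.1(ii) to both speeds. For almost every $u<v$ and all $X\in\mathcal X$,
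$$e^{-u}\mathbb E_u[g_u(Z)X_T]=\mathbb E\big[X_{\tau(u)}h_{\tau(u)}(\tilde s-s)(u,\tau(u))\big]=\mathbb E\big[\Xi_{\tau(u)}-\Xi_{\tilde\tau(u)}\big],$$
where $\Xi_t=X_th_t\tilde s(u,t)$. Inequality (3.1) holds uniformly in $X$ and $u$, so (L) gives
$$\mathbb E_u\big[\kappa^{\nu_T}|g_u(Z)|\big]\lesssim D(u). \tag{3.2}$$
By Lemma 2.1(i) and the lower bound on $h$,
$$\mathbb E\big[\omega_{\tau(u)}\,|\tilde s-s|(u,\tau(u))\big]\lesssim D(u). \tag{3.3}$$

*Step 3: Gronwall's inequality.* By (2.1), $\Omega(\tilde\tau(u))-\Omega(\tau(u))$ equals
$$\int_0^u\big[\omega_{\tilde\tau(r)}\tilde s(r,\tilde\tau(r))-\omega_{\tau(r)}\tilde s(r,\tau(r))\big]dr+\int_0^u\omega_{\tau(r)}(\tilde s-s)(r,\tau(r))\,dr .$$
Use (3.1) for the first integrand and (3.3) for the second. We obtain $D(u)\lesssim\int_0^uD(r)\,dr$, so $D=0$ on $[0,v]$. Since $\Omega$ is strictly increasing before $T$, it follows that $T\wedge\tilde\tau=T\wedge\tau$ on $[0,v]$.

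*Step 4: the rival's horizon is not shorter.* Suppose that $v=\tilde u_0<\bar u$. On $\{T>c\}$ we have $\tau(v)\le c-(u_0-v)/B$, and $\tilde\tau(v)=\tau(v)$ by Step 3. Since $\tilde s$ is bounded, $\tilde\Lambda(Z,c)-v$ is bounded away from zero on $\{T>c\}$. This contradicts the definition of $\tilde u_0$. Thus $v=\bar u$. The second claim follows from (3.2). $\square$

### 3.3 Dynamic instruments

Suppose that $Z_0$ is not random. Some moves may be impossible, for instance because a state is absorbing. We allow any rule that declares a move *feasible* on the basis of the date and the past treatment path. Only feasible moves occur. Let $Q^\ell$ count the moves to state $\ell$.

**(D)** For almost every $u<\bar u$, the following hold under $\mathbb P_u$, in the filtration $(\mathcal H_t)$.

(i) Each $Q^\ell$ has intensity at most $B$, and has no common jump with $W^{\ell'}$ for $\ell'\ne\ell$.

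(ii) Let $p^\ell_t$ be the intensity of the common jumps of $Q^\ell$ and $W^\ell$. One of the following holds.

- (a) *Repeated encouragements.* We have $p_t^\ell\ge1/B$ whenever $t<T$ and the move to $\ell$ is feasible.
- (b) *One offer.* We have $Z_t=I(t\ge S)$ for a starting date $S$, and there is at most one encouragement. Also $\mathbb E_u[p^1_t]\ge1/B$ for $t<\varphi(\mathbf 0,u)$, where $\mathbf 0$ is the untreated path.

Subjects may thus refuse, comply late, or switch without being encouraged. Each of these behaviors may depend on $U$.

**Theorem 3.2.** *Under (R) and (D), the unrestricted model is globally identified on $[0,\bar u]$. That is, every rival satisfies $\tilde\varphi(z,u)=\varphi(z,u)$ for all $u\le\bar u$ and almost every feasible path $z$.*

Here "almost every" refers to Lebesgue measure on the switching dates, for each finite sequence of states. The constant path is included.

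The proof is in Appendix A. An encouragement has an immediate effect on the treatment, but it also changes later choices in an unknown way. We construct a test process whose integrand grows with its own past size, fast enough for the immediate effects to dominate the delayed ones.

### 3.4 Baseline instruments

Let $\Pi(u)$ be the $K\times L$ matrix with entries $\mathbb P_u(W=w_k\mid Z_T=\ell)$.

**Theorem 3.3.** *Assume (R). Suppose that, for almost every $u<\bar u$, $\mathbb P_u(Z_T=\ell)>0$ for all $\ell$ and $|\Pi(u)x|\ge|x|/B$ for all $x\in\mathbb R^L$. Then, in the cumulative exposure model, $\varphi_0,\dots,\varphi_{L-1}$ are globally identified on $[0,\bar u]$. So is $\varphi(z,\cdot)$ for every path $z$.*

**Proof.** Under $\mathbb P_u$, $g_u(Z)=\tilde\varphi'_{Z_T}(u)/\varphi'_{Z_T}(u)-1$. Let
$$x_\ell=\mathbb P_u(Z_T=\ell)\big(\tilde\varphi'_\ell(u)/\varphi'_\ell(u)-1\big).$$
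Then $\mathbb E_u|g_u(Z)|=\sum_\ell|x_\ell|$ and $\mathbb E_u[g_u(Z)I(W=w_k)]=(\Pi(u)x)_k$. Hence (L) holds. Theorem 3.1 gives $x=0$ for almost every $u$, so $\tilde\varphi_\ell=\varphi_\ell$ on $[0,\bar u]$. The last claim follows from (2.2). $\square$

For a static treatment, $\Pi(u)$ has the same rank as the matrix used for local identification by Beyhum et al. (2022). The dynamic problem thus needs a uniform version of their rank condition, applied to the treatment held at exit. Conditioning on $Z_T$ in the definition of $\Pi$ allows a state to have vanishing probability as $u\to0$.

## 4 Estimation

### 4.1 Estimation procedure

We consider the cumulative exposure model with a baseline instrument and $n$ i.i.d. observations. From now on $\varphi=(\varphi_0,\dots,\varphi_{L-1})$. We write $\|f\|_u=\sup_{r\le u}|f(r)|$ and $\|f\|=\|f\|_{\bar u}$.

Let $\Theta$ be the set of Lipschitz maps $\theta:[0,\bar u]\to\mathbb R^L$ with $\theta(0)=0$ and all slopes in $[1/B,B]$. Define $\theta(z,u)$ by (2.2). Choose a function $b$ of $W$ with values in $\mathbb R^L$, and set
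$$I_{\theta,u}=I\big(T\le\theta(Z,u)\wedge c\big),\qquad A(\theta)(u)=\mathbb E\big[b(W)\{I_{\theta,u}-(1-e^{-u})\}\big].$$
Then $A(\varphi)=0$.

Let $V=(W,Z_0)$, and let $\widehat S_C(t\mid V)$ be the Kaplan–Meier estimator of $S_C(t\mid V)=\mathbb P(C>t\mid V)$. With $\mathbb P_n$ the empirical measure, define
$$\widehat A(\theta)(u)=\mathbb P_n\Big[b(W)\Big\{\frac{\delta\,I_{\theta,u}}{\widehat S_C(Y\mid V)}-(1-e^{-u})\Big\}\Big].$$
Divide $[0,\bar u]$ into $m_n=\lceil n^{1/3}\rceil$ equal cells. Let $\Theta_n$ contain the elements of $\Theta$ that are affine on each cell. The estimator is any $\widehat\varphi\in\Theta_n$ such that
$$\|\widehat A(\widehat\varphi)\|\le\inf_{\theta\in\Theta_n}\|\widehat A(\theta)\|+1/n. \tag{4.1}$$

We make the following assumption.

**(N)** (i) We have $\bar u<u_0$, and the number of switches is bounded. Each $\varphi_\ell'$ is Lipschitz, with values in a compact subset of $(1/B,B)$.

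(ii) The $L\times L$ matrix with columns $\mathbb E_u[b(W)\mid Z_T=\ell]$ has an inverse of norm at most $B$, for almost every $u<\bar u$.

(iii) One of the following holds, with the inequalities required for almost every $u<\bar u$.

- (a) *Immediate start.* We have $\mathbb P_u(Z_T=\ell)\ge1/B$ for all $\ell$.
- (b) *Delayed start.* We have $Z_t=I(t\ge S)$ with $S>0$, $\mathbb P_u(Z_T=0)\ge1/B$ and $\mathbb P_u(Z_T=1)\ge u/B$. Given $W$, the subdensity of $T$ on $\{Z_T=0\}$ and that of $(S,T-S)$ on $\{Z_T=1\}$ exist and are Lipschitz on bounded subsets of $\mathbb R_+$ and $\mathbb R_+^2$.

When $K=L$ and $b(W)$ lists the indicators of the values of $W$, (ii) is the rank condition of Theorem 3.3. Case (a) describes a trial with crossover. Case (b) describes entry into a program during the spell.

### 4.2 Well-posedness

In case (a), let $\mathcal L$ be the identity. In case (b), let
$$(\mathcal L\psi)(u)=\Big(\psi_0(u),\ \int_0^ur\,d\psi_1(r)\Big).$$
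The weight $r$ reflects the small number of treated subjects at low ranks.

**Theorem 4.1.** *Under (R) and (N), $\|\mathcal L(\theta-\varphi)\|\lesssim\|A(\theta)\|$ uniformly over $\theta\in\Theta$.*

The inequality is global, and no derivative is lost. In the static model, inequalities of this type form part of Assumption (C) of Beyhum et al. (2022).

### 4.3 Asymptotic normality and bootstrap

Let $\widehat\Lambda(z,\cdot)$ be the inverse of $\widehat\varphi(z,\cdot)$. Let $\widehat\varphi^*$ and $\widehat\Lambda^*$ be computed in the same way from $n$ draws with replacement from the sample.

**Theorem 4.2.** *Assume (R) and (N).*

*(i) Uniformly on $[0,\bar u]$,*
$$\sqrt n\,\mathcal L(\widehat\varphi-\varphi)=-\Gamma^{-1}\sqrt n\,\widehat A(\varphi)+o_P(1),$$
*where $\Gamma$ is the operator of Lemma B.1. This process converges weakly to a centered Gaussian process with continuous paths.*

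*(ii) Fix a path $z$ with finitely many switches. In case (b), take $z(t)=I(t\ge t_1)$ with $t_1\in(0,\infty]$. If $\Lambda(z,\bar t)<\bar u$, then*
$$\sqrt n\,\big\{e^{-\widehat\Lambda(z,t)}-\mathbb P(\varphi(z,U)>t)\big\},\qquad t\in[0,\bar t],$$
*converges weakly, in the supremum norm, to a centered Gaussian process.*

*(iii) Conditionally on the data, in probability, $\sqrt n\,\mathcal L(\widehat\varphi^*-\widehat\varphi)$ and $\sqrt n\,(e^{-\widehat\Lambda^*(z,\cdot)}-e^{-\widehat\Lambda(z,\cdot)})$ converge weakly to the limits in (i) and (ii).*

In case (b), the rate $\sqrt n$ holds for every positive starting date. It is not claimed for a start at date $0$, which never occurs in the data.

## 5 Conclusion and future research

No anticipation turns structural quantiles into stopping times, and this reduces global identification to a linear inequality. Randomly timed encouragements satisfy the inequality without any functional form for the effect. A baseline instrument satisfies it in the cumulative exposure model, where the bootstrap then gives uniform inference on counterfactual survival curves.

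Several questions are not settled here. We give no estimator for the unrestricted model, and no bounds beyond the horizon $u_0$. Theorem 3.3 does not cover hazards of the form $\lambda_{z(t)}(t)$, which are indexed by calendar time instead of rank. Finally, the program (4.1) is not convex, and we have not studied its computation or its finite sample behavior.

## References

Beyhum, J., Centorrino, S., Florens, J.-P. and Van Keilegom, I. (2024). Instrumental variable estimation of dynamic treatment effects on a duration outcome. *Journal of Business & Economic Statistics* 42. arXiv:2201.10826.

Beyhum, J., Florens, J.-P. and Van Keilegom, I. (2022). Nonparametric instrumental regression with right censored duration outcomes. *Journal of Business & Economic Statistics* 40. arXiv:2011.10423.

Bijwaard, G. and Ridder, G. (2005). Correcting for selective compliance in a re-employment bonus experiment. *Journal of Econometrics* 125.

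Brémaud, P. (1981). *Point Processes and Queues*. Springer.

Chen, X., Chernozhukov, V., Lee, S. and Newey, W. (2014). Local identification of nonparametric and semiparametric models. *Econometrica* 82.

Chernozhukov, V. and Hansen, C. (2005). An IV model of quantile treatment effects. *Econometrica* 73.

Cui, Y., Michael, H., Tanser, F. and Tchetgen Tchetgen, E. (2023). Instrumental variable estimation of the marginal structural Cox model for time-varying treatments. *Biometrika* 110.

Feng, J. (2020). Matching points: supplementing instruments with covariates in triangular models. arXiv:1904.01159.

Florens, J.-P. and Simon, G. (2010). Endogeneity and instrumental variables in dynamic models. TSE Working Paper 10-178.

Han, S. (2021). Identification in nonparametric models for dynamic treatment effects. *Journal of Econometrics* 225.

Lok, J. (2017). Mimicking counterfactual outcomes to estimate causal effects. *Annals of Statistics* 45.

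Michael, H., Cui, Y., Lorch, S. and Tchetgen Tchetgen, E. (2024). Instrumental variable estimation of marginal structural mean models for time-varying treatment. *Journal of the American Statistical Association* 119.

Nelson, W. (1980). Accelerated life testing: step-stress models and data analyses. *IEEE Transactions on Reliability* 29.

Peng, L. and Huang, Y. (2008). Survival analysis with quantile regression models. *Journal of the American Statistical Association* 103.

Robins, J. (1992). Estimation of the time-dependent accelerated failure time model in the presence of confounding factors. *Biometrika* 79.

Robins, J. and Tsiatis, A. (1991). Correcting for non-compliance in randomized trials using rank preserving structural failure time models. *Communications in Statistics – Theory and Methods* 20.

Sedyakin, N. (1966). On one physical principle in reliability theory. *Technical Cybernetics* 3.

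Van den Berg, G., Bonev, P. and Mammen, E. (2020). Nonparametric instrumental variable methods for dynamic treatment evaluation. *Review of Economics and Statistics* 102.

Van der Vaart, A. and Wellner, J. (1996). *Weak Convergence and Empirical Processes*. Springer.

Ying, A. and Tchetgen Tchetgen, E. (2023). Structural cumulative survival models for estimation of treatment effects accounting for treatment switching in randomized experiments. *Biometrics* 79.

## Appendix A: Proofs for Sections 2 and 3

**Proof of Lemma 2.1.** (i) For Borel $f\ge0$, compensation and the substitution $t=\tau(u)$ give
$$\mathbb E[f(U)\xi_T]=\mathbb E\int f(\Lambda(Z,t))\,\xi_th_t\,dt=\int f(u)\,\mathbb E\big[\xi_{\tau(u)}h_{\tau(u)}s(u,\tau(u))\big]du .$$
This proves the identity for each $\xi$ and almost every $u$. The predictable $\sigma$-field of a marked point process is countably generated, so one null set serves for all $\xi$.

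(ii) In the same way, since $X_T=X_{T-}$,
$$(1-e^{-u})\mathbb EX_0=\mathbb E\int_0^{\tilde\tau(u)}X_{t-}\,dN_t=\int_0^u\mathbb E\big[X_{\tilde\tau(r)}h_{\tilde\tau(r)}\tilde s(r,\tilde\tau(r))\big]dr .$$
The last integrand is right-continuous in $r$, by dominated convergence. Taking right derivatives gives the result. $\square$

**Proof of Theorem 3.2.** We verify (L). Fix $u<\bar u$ outside a null set, and work under $\mathbb P_u$. Then $T=\tau(u)\le c$, and $W^\ell$ has $\mathcal H$-intensity $\pi^\ell$. Write $g=g_u$, which is bounded. No constant below depends on $u$.

*Step 1: decomposition of $g$.* Let $y_t=g(Z^t)$. Then $y_0$ is not random and $y_T=g(Z)$. Let $Z^{t,\ell}$ be the path equal to $Z$ before $t$ and to $\ell$ from $t$ on. Define
$$\beta_t^\ell=g(Z^{t,\ell})-g(Z^{t-})$$
if $t\le T\wedge\tau(u)$ and the move to $\ell$ is feasible, and $\beta^\ell_t=0$ otherwise. These processes are predictable, and $dy_t=\sum_\ell\beta_t^\ell\,dQ_t^\ell$. Put
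$$H=\mathbb E_u\int_0^T\kappa^{\nu_t}\sum_\ell|\beta_t^\ell|\,dt .$$
The process $\kappa^{\nu_t}e^{-(\kappa-1)LBt}$ is a supermartingale. Hence $\mathbb E_u[\kappa^{\nu_T}\mid\mathcal H_\sigma]\lesssim\kappa^{\nu_\sigma}$ for stopping times $\sigma\le T$. Applying this at each switch, and using (D)(i), we get
$$\mathbb E_u\big[\kappa^{\nu_T}|y_T-y_0|\big]\lesssim\mathbb E_u\sum_\ell\int_0^T\kappa^{\nu_{t-}}|\beta_t^\ell|\,dQ_t^\ell\lesssim H.$$
Also $|y_0|\le|\mathbb E_uy_T|+\mathbb E_u|y_T-y_0|$. Therefore
$$\mathbb E_u\big[\kappa^{\nu_T}|g(Z)|\big]\lesssim|\mathbb E_u\,g(Z)|+H.$$
The constant $1$ belongs to $\mathcal X$. It thus suffices to find $X$, in a fixed multiple of $\mathcal X$, such that $H\lesssim\mathbb E_u[g(Z)X_T]$.

*Step 2: a covariance bound.* Take $X$ of the form (2.3), in a multiple of $\mathcal X$, with $x_0=0$ and $\xi_t^\ell=\chi_t\operatorname{sgn}\beta_t^\ell$ for a predictable $\chi\ge0$. By the product rule and (D)(i),
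$$y_TX_T=\int_0^Ty_{t-}\,dX_t+\sum_\ell\int_0^TX_{t-}\beta_t^\ell\,dQ_t^\ell+\sum_\ell\sum_{t\le T}\chi_t|\beta_t^\ell|\,\Delta Q_t^\ell\,\Delta W_t^\ell .$$
The first term has mean zero. Compensating the other two gives
$$\mathbb E_u[g(Z)X_T]\ge\mathbb E_u\int_0^T\sum_\ell|\beta_t^\ell|\big(p_t^\ell\chi_t-B|X_{t-}|\big)dt. \tag{A.1}$$

*Step 3: repeated encouragements.* Choose
$$\chi_t=B\big(\kappa^{\nu_{t-}}+B|X_{t-}|\big).$$
Between encouragements, (2.3) is then an ordinary differential equation that is Lipschitz in $X$. It defines an adapted process path by path.

We check its size. Let $x_t=\max(1,|X_t|\kappa^{-\nu_t})$. At an encouragement,
$$|X_t|\kappa^{-\nu_t}\le\frac{(1+B^2)x_{t-}+B}{\kappa}\le x_{t-}.$$
Between encouragements, $x'_t\le LB^2(1+B)x_t$. So $x_t$ is bounded by a constant on $[0,c]$, and $X$ lies in a fixed multiple of $\mathcal X$. Since $p_t^\ell\ge1/B$ wherever $\beta_t^\ell\ne0$, the right side of (A.1) is at least $H$.

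*Step 4: one offer.* Here $\nu\le1$, and $\beta^1_t=\beta(t)I(t\le S)$ for a deterministic function $\beta$ that vanishes beyond $\varphi(\mathbf 0,u)$. Also $p^1_t=0$ for $t>S\wedge T$. Choose $\chi_t=e^{\mu t}$ with $\mu=4B^3$. Then $X$ is bounded by a constant, and $\mathbb E_u|X_t|\le2Be^{\mu t}/\mu$. The right side of (A.1) is at least
$$\int|\beta(t)|\,e^{\mu t}\Big(\frac1B-\frac{2B^2}{\mu}\Big)dt\ge\frac1{2B}\int|\beta(t)|\,dt\ge\frac H{2B\kappa}.$$
Thus (L) holds in both cases.

*Step 5: from realized paths to feasible paths.* By Theorem 3.1 and continuity, $\tilde\varphi(Z,U)=\varphi(Z,U)$ almost surely on $\{U<\bar u\}$. Hence, for almost every $u<\bar u$, $\tilde\varphi(Z,u)=\varphi(Z,u)$ holds $\mathbb P_u$-almost surely.

Under $\mathbb P_u$, project the intensities on the filtration of $Z$ alone. In both cases of (D)(ii), each feasible move then has an intensity in $[1/B,B]$ before $\tau(u)$. By the likelihood formula for point processes (Brémaud, 1981), $Z$ has a positive density on the feasible paths whose switches all precede $\varphi(z,u)$. The equality therefore holds for almost all such paths. By no anticipation, later switches do not affect it. A countable dense set of values of $u$, and continuity in $u$, complete the proof. $\square$

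## Appendix B: Proofs for Section 4

We assume (R) and (N) throughout. For $\theta\in\Theta$, write $\psi=\theta-\varphi$ and $\gamma=\mathcal L\psi$. We extend $\theta$ beyond $\bar u$ by keeping $\psi$ constant. Constants are uniform in $\theta$ and $u$. Let $C_0$ be the space of continuous maps from $[0,\bar u]$ to $\mathbb R^L$ that vanish at $0$.

**A pathwise recursion.** Consider a path with states $z_0,z_1,\dots$ and switching dates $t_1<t_2<\cdots$. Let $r_k$ and $\tilde r_k$ be the ranks reached at $t_k$ under $\varphi$ and under $\theta$. Put $a_0=0$ and $a_k=\varphi_{z_k}(r_k)-\theta_{z_k}(\tilde r_k)$. If $r$ and $\tilde r$ are the two ranks at a date in $[t_k,t_{k+1}]$, then (2.2) gives
$$\theta_{z_k}(\tilde r)-\theta_{z_k}(r)=-\{\psi_{z_k}(r)+a_k\}. \tag{B.1}$$
Apply this at the date $t_k$, with the indices $k-1$ and $k$. We obtain
$$a_k+\psi_{z_k}(r_k)=\tilde\rho_k\,\{a_{k-1}+\psi_{z_{k-1}}(r_k)\}, \tag{B.2}$$
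where $\tilde\rho_k\in[B^{-2},B^2]$ is the ratio of the average slopes of $\theta_{z_k}$ and $\theta_{z_{k-1}}$ between $r_k$ and $\tilde r_k$.

Let $\rho_k=\varphi'_{z_k}(r_k)/\varphi'_{z_{k-1}}(r_k)$, and take $\tilde\rho_k=\rho_k$ if $\tilde r_k=r_k$. Let $a_k^0$ solve (B.2) with $\rho_k$ in place of $\tilde\rho_k$ and $a^0_0=0$. It is linear in $\psi$. Since the number of switches is bounded,
$$|a_k|+|a_k^0|\lesssim\sum_{i\le k}|\psi(r_i)|. \tag{B.3}$$

By (B.1), the two ranks differ by $O(\|\psi\|)$ at every date. This argument only uses the bounds on the slopes, so it applies to any pair $\theta,\vartheta\in\Theta$. Inverting the ranks, and noting that $\theta(Z,u)$ depends only on the restriction of $\theta$ to $[0,u]$, we get
$$|\theta(Z,u)-\vartheta(Z,u)|\lesssim\|\theta-\vartheta\|_u,\qquad\mathbb E|I_{\theta,u}-I_{\vartheta,u}|\lesssim\|\theta-\vartheta\|_u. \tag{B.4}$$
The second bound follows from the first by optional stopping.

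**Lemma B.1.** *There is a linear operator $\Gamma\gamma(u)=M(u)\gamma(u)+\Gamma_1\gamma(u)$ on bounded Borel maps, with $M$ and $M^{-1}$ bounded and $|\Gamma_1\gamma(u)|\lesssim\int_0^u|\gamma|$, such that the following hold.*

*(i) $\Gamma$ has a bounded inverse, and both operators preserve $C_0$.*

*(ii) There is $\varepsilon_0>0$ such that, whenever $\varepsilon=\|\gamma\|_u\le\varepsilon_0$,*
$$|A(\theta)(u)-\Gamma\gamma(u)|\lesssim\varepsilon^{3/2}+\min\Big\{\int_0^u|\gamma|,\ \varepsilon\int_0^u|\psi'|\Big\}.$$

*(iii) For all $\theta\in\Theta$ and $u\le\bar u$, $\mathbb E|I_{\theta,u}-I_{\varphi,u}|\lesssim\|\gamma\|^{3/4}$.*

**Proof.** Any operator of the stated form has the inverse $\sum_j(-M^{-1}\Gamma_1)^jM^{-1}$, whose $j$th term has norm at most $c_1^{j+1}/j!$ for some $c_1$. For (i) it therefore suffices to check that $M$ is continuous and that $\Gamma$ preserves $C_0$.

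We first show that the truncation at $c$ is inactive near $\varphi$. Let $\eta=(u_0-\bar u)/B$. Suppose that $\{T>c-\eta,\ \Lambda(Z,c-\eta)<\bar u\}$ had positive probability. Since $h\le B$, so would its intersection with $\{T>c\}$. On this intersection $\Lambda(Z,c)<u_0$, which is impossible. Hence $T\wedge\tau(\bar u)\le c-\eta$ almost surely. By (B.4), $I_{\theta,u}=I(T\le\theta(Z,u))$ when $\|\psi\|_u$ is small.

*Immediate start.* Here $\gamma=\psi$, and (iii) follows from (B.4). For (ii), we may take $\psi$ constant after $u$. By optional stopping,
$$A(\theta)(u)=\mathbb E\Big[b(W)\int_{\tau(u)}^{\theta(Z,u)}h_t\,dt\Big].$$
For a large enough constant $c_1$, both limits of integration lie between $\tau((u-c_1\varepsilon)_+)$ and $\tau(u+c_1\varepsilon)$. The probability that $J$ jumps in this interval is $O(\varepsilon)$.

Let $k$ be the number of switches up to $\tau(u)$. If $J$ does not jump in the interval, then $\theta(Z,u)-\tau(u)=\psi_{z_k}(u)+a_k$, and $h$ is Lipschitz there. If it does jump, both sides of this equality are still $O(\varepsilon)$. Thus
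$$A(\theta)(u)=\mathbb E\big[b(W)h_{\tau(u)}\{\psi_{z_k}(u)+a_k\}\big]+O(\varepsilon^2).$$

Let $M(u)$ have columns $\mathbb E[b(W)h_{\tau(u)}I(z_k=\ell)]$, and let $\Gamma_1\psi(u)=\mathbb E[b(W)h_{\tau(u)}a_k^0]$. Both are continuous in $u$, because $J$ almost surely does not jump at $\tau(u)$. By Lemma 2.1(i), column $\ell$ of $M(u)$ equals, for almost every $u$,
$$e^{-u}\,\mathbb P_u(Z_T=\ell)\,\mathbb E_u[b(W)\mid Z_T=\ell]\big/\varphi_\ell'(u). \tag{B.5}$$
So $M^{-1}$ is bounded, by (N).

Switches have bounded intensity, so for Borel $f\ge0$,
$$\mathbb E\sum_if(r_i)\le B\,\mathbb E\int_0^Tf(\Lambda(Z,t))\,dt\le B^2\int f. \tag{B.6}$$
With (B.3), this bounds both $|\Gamma_1\psi(u)|$ and $\mathbb E|a_k-a_k^0|$ by a multiple of $\int_0^u|\psi|$.

It remains to prove the other bound on $\mathbb E|a_k-a_k^0|$. By (B.1),
$$|a_{i-1}+\psi_{z_{i-1}}(r_i)|\le B|\tilde r_i-r_i|\lesssim\varepsilon.$$
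Moreover, $|\tilde\rho_i-\rho_i|$ is at most a multiple of $|\tilde r_i-r_i|$ plus a multiple of the average of $|\psi'|$ between $r_i$ and $\tilde r_i$. Subtracting the two recursions gives, for some constant $c_2$,
$$|a_k-a_k^0|\lesssim\varepsilon^2+\sum_{i\le k}\int_{|x-r_i|\le c_2\varepsilon}|\psi'(x)|\,dx .$$
By (B.6), the expectation is $\lesssim\varepsilon^2+\varepsilon\int_0^u|\psi'|$. This proves (ii).

*Delayed start.* Integrating $d\psi_1(r)=d\gamma_1(r)/r$ by parts gives $|\psi_1(v)-\psi_1(r)|\le2\varepsilon/r$ for $0<r\le v\le u$. Below $\sqrt\varepsilon$ we use instead that $\psi_1$ is Lipschitz. Thus
$$|\psi_1(v)-\psi_1(r)|\lesssim\frac{\varepsilon}{r\vee\sqrt\varepsilon}. \tag{B.7}$$
In particular $\|\psi\|_u\lesssim\sqrt\varepsilon$. Over $r\in[0,u]$, the right side of (B.7) has integral $O(\varepsilon^{3/4})$, and its square has integral $O(\varepsilon^{3/2})$.

Let $f_0$ and $f_1$ be the two subdensities in (N), multiplied by $b(W)$ and averaged over $W$. For small $\varepsilon$,
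$$A(\theta)(u)=\int_{\varphi_0(u)}^{\theta_0(u)}f_0+F(\theta_0,\theta_1)-F(\varphi_0,\varphi_1).$$
Here $F(\theta_0,\theta_1)$ is the integral of $f_1$ under the decreasing curve $r\mapsto(\theta_0(r),\theta_1(u)-\theta_1(r))$. The two orders of integration give
$$F(\theta_0,\theta_1)=\int_0^u\!\!\int_0^{\theta_0(r)}f_1\big(y,\theta_1(u)-\theta_1(r)\big)\,dy\,d\theta_1(r)=\int_0^u\!\!\int_0^{\theta_1(u)-\theta_1(r)}f_1(\theta_0(r),x)\,dx\,d\theta_0(r).$$
Write $f(r,u)=f_1(\varphi_0(r),\varphi_1(u)-\varphi_1(r))$. The first form and (B.7) give
$$F(\theta_0,\theta_1)-F(\varphi_0,\theta_1)=\int_0^uf(r,u)\varphi_1'(r)\psi_0(r)\,dr+O\Big(\varepsilon^{3/2}+\int_0^u|\psi_0||\psi_1'|\Big).$$
The second form gives
$$F(\varphi_0,\theta_1)-F(\varphi_0,\varphi_1)=\int_0^uf(r,u)\varphi_0'(r)\{\psi_1(u)-\psi_1(r)\}\,dr+O(\varepsilon^{3/2}).$$
The last integral equals $\int_0^uq(r,u)\,d\gamma_1(r)$, where $q(r,u)=\int_0^1f(rx,u)\varphi_0'(rx)\,dx$ is Lipschitz. After an integration by parts, (ii) holds with
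$$\Gamma\gamma(u)=f_0(\varphi_0(u))\gamma_0(u)+q(u,u)\gamma_1(u)+\int_0^u\big[f(r,u)\varphi_1'(r)\gamma_0(r)-\partial_rq(r,u)\gamma_1(r)\big]dr .$$

The columns $f_0(\varphi_0(u))$ and $q(u,u)$ of $M(u)$ are continuous. Differentiating $\mathbb E[b(W)I(U\le u,Z_T=\ell)]$ in $u$ shows that $f_0(\varphi_0(u))$ and $u\,q(u,u)$ equal (B.5) for $\ell=0$ and $\ell=1$. So $M^{-1}$ is bounded, by (N). The expression $\int q\,d\gamma_1$ shows that $\Gamma$ maps smooth elements of $C_0$ into $C_0$. By density, it preserves $C_0$.

For (iii), first replace $\theta_0$ by $\varphi_0$, which costs $O(\varepsilon)$ by (B.4). Then replace $\theta_1$ by $\varphi_1$. Since the subdensities are bounded, this costs at most a multiple of $\int_0^u|\psi_1(u)-\psi_1(r)|\,dr=O(\varepsilon^{3/4})$. $\square$

**Proof of Theorem 4.1.** Suppose that $\|\gamma\|_u\le\varepsilon_0$. By Lemma B.1, for $v\le u$,
$$|\gamma(v)|\lesssim\|A(\theta)\|+\|\gamma\|_u^{3/2}+\int_0^v|\gamma| .$$
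Gronwall's inequality removes the integral. After decreasing $\varepsilon_0$, the second term can be absorbed, so $\|\gamma\|_u\lesssim\|A(\theta)\|$.

The map $u\mapsto\|\gamma\|_u$ is continuous and starts at $0$. Taking the largest $u\le\bar u$ with $\|\gamma\|_u\le\varepsilon_0$ gives $\|\gamma\|\wedge\varepsilon_0\lesssim\|A(\theta)\|$. Since $\|\gamma\|$ is bounded on $\Theta$, the theorem follows. $\square$

Let $\widehat A^*$ be the bootstrap version of $\widehat A$, and let $e_n=m_n\log n/n$. Unless stated otherwise, probabilities refer to the sample and the resample jointly.

**Lemma B.2.** *(i) The process $\sqrt n\,\widehat A(\varphi)$ converges weakly to a centered Gaussian element of $C_0$. Conditionally on the data, in probability, $\sqrt n\,\{\widehat A^*(\varphi)-\widehat A(\varphi)\}$ has the same limit.*

*(ii) With probability tending to one, for all $\theta\in\Theta_n$,*
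$$\|\widehat A(\theta)-\widehat A(\varphi)-A(\theta)\|\lesssim e_n^{1/2}\|\gamma\|^{3/8}+e_n .$$
*The same holds for $\widehat A^*$.*

**Proof.** Numbered results refer to Van der Vaart and Wellner (1996).

(i) On $[0,c]$, $\widehat S_C$ is a Hadamard differentiable function of empirical distribution functions (Example 3.9.31). Hence $\widehat\Delta=1/\widehat S_C-1/S_C$ is uniformly $O_P(n^{-1/2})$ and asymptotically linear.

Let $\phi_u=b(W)\delta I(U\le u)$. Consider the products of $\phi_u$ with uniformly bounded functions of $(Y,V)$ that are monotone in $Y$. They form a Donsker class (Theorem 2.7.5 and Example 2.10.8). By asymptotic equicontinuity, uniformly in $u$,
$$\widehat A(\varphi)(u)=(\mathbb P_n-\mathbb P)\big[\phi_u/S_C-(1-e^{-u})b(W)\big]+\mathbb P[\phi_u\widehat\Delta]+o_P(n^{-1/2}).$$
The second term is a bounded linear function of $\widehat\Delta$, so the two terms are jointly asymptotically Gaussian. Their limits lie in $C_0$, because $U$ is continuous. The bootstrap claim follows from the same expansion, with Theorems 3.6.1 and 3.9.11.

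(ii) Take a $1/n$-net of $\Theta_n\times[0,\bar u]$ whose cardinality has logarithm $\lesssim m_n\log n$. Apply Bernstein's inequality at each net point, with the variance bound of Lemma B.1(iii). A union bound gives, with probability tending to one,
$$\big|(\mathbb P_n-\mathbb P)[b(W)\delta(I_{\theta,u}-I_{\varphi,u})/S_C]\big|\lesssim e_n^{1/2}\|\gamma\|^{3/8}+e_n,\qquad\mathbb P_n|I_{\theta,u}-I_{\varphi,u}|\lesssim\|\gamma\|^{3/4}+e_n \tag{B.8}$$
on the net.

By (B.4), within distance $1/n$ of a net point $(\vartheta,v)$, the indicator $I_{\theta,u}$ can vary only on the event
$$\{\vartheta(Z,(v-c_1/n)_+)\le T\le\vartheta(Z,v+c_1/n)\}.$$
This event has probability $O(1/n)$ by optional stopping. The same applies to $I_{\varphi,u}$. By Bernstein's inequality again, all these events have empirical probability $\lesssim e_n$. Since $n^{-3/4}\lesssim e_n$, (B.8) extends to all $(\theta,u)$.

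Replacing $S_C$ by $\widehat S_C$ adds at most $O_P(n^{-1/2})(\|\gamma\|^{3/4}+e_n)$, which is of smaller order than the stated bound. For $\widehat A^*$, repeat the argument conditionally on the sample. The second bound in (B.8) supplies the conditional variances. $\square$

**Proof of Theorem 4.2.** *Step 1: rate.* The linear interpolant $\varphi_n$ of $\varphi$ belongs to $\Theta_n$, and $\|\varphi_n-\varphi\|\lesssim m_n^{-2}=o(n^{-1/2})$. By (B.4) and Lemma B.2, $\|\widehat A(\varphi_n)\|=O_P(n^{-1/2})$. By (4.1), the same holds for $\|\widehat A(\widehat\varphi)\|$.

Let $\widehat\gamma=\mathcal L(\widehat\varphi-\varphi)$. Theorem 4.1 and Lemma B.2 give
$$\|\widehat\gamma\|\lesssim O_P(n^{-1/2})+e_n^{1/2}\|\widehat\gamma\|^{3/8}.$$
Hence $\|\widehat\gamma\|=O_P(n^{-1/2}+e_n^{4/5})=O_P(n^{-1/2})$.

*Step 2: linearization.* Fix $R$, and consider $\theta\in\Theta_n$ with $\|\gamma\|\le Rn^{-1/2}$. On each cell, $\theta'$ is constant and $\varphi'$ varies by $O(1/m_n)$. In case (a), and for $\psi_0$ in case (b), it follows that
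$$|\psi_\ell'|\lesssim Rm_nn^{-1/2}+1/m_n\to0 .$$
By (B.7), $\psi_1'$ in case (b) tends to zero uniformly away from the origin. It is also bounded. So $\int_0^{\bar u}|\psi'|\to0$ in both cases, uniformly over such $\theta$.

Moreover $e_n^{1/2}n^{-3/16}+e_n=o(n^{-1/2})$. Lemmas B.1 and B.2 therefore give, uniformly over such $\theta$,
$$\widehat A(\theta)=\widehat A(\varphi)+\Gamma\gamma+o_P(n^{-1/2}). \tag{B.9}$$

*Step 3: the minimum is negligible.* Fix $\alpha>0$. The process $-\Gamma^{-1}\sqrt n\,\widehat A(\varphi)$ converges weakly to an element of $C_0$. Smooth functions that vanish near $0$ are dense in $C_0$. Hence there are finitely many such functions $k_j$ such that, for large $n$, the process is within $\alpha$ of one of them with probability at least $1-\alpha$.

Let $\theta^{(j)}$ be the linear interpolant of $\varphi+n^{-1/2}\mathcal L^{-1}k_j$. It belongs to $\Theta_n$ for large $n$, and
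$$\mathcal L(\theta^{(j)}-\varphi)=n^{-1/2}k_j+O(m_n^{-2}).$$
On the event above, (B.9) gives $\sqrt n\min_j\|\widehat A(\theta^{(j)})\|\le\|\Gamma\|\alpha+o_P(1)$. Since $\alpha$ is arbitrary, (4.1) implies that $\|\widehat A(\widehat\varphi)\|=o_P(n^{-1/2})$. Evaluating (B.9) at $\widehat\varphi$, and using Lemma B.2(i), proves (i).

*Step 4: survival curves.* Apply (B.1) and (B.2) to the fixed path $z$, with $\theta=\widehat\varphi$. By Step 2, the average slopes converge in probability to the true slopes on the relevant ranges. Thus, uniformly over $t\in[t_k,t_{k+1}]\cap[0,\bar t]$,
$$\widehat\Lambda(z,t)-\Lambda(z,t)=-\frac{\psi_{z_k}(\Lambda(z,t))+a_k^0}{\varphi'_{z_k}(\Lambda(z,t))}+o_P(n^{-1/2}).$$
The leading term is a bounded linear function of $\widehat\gamma$. In case (b), this holds because $\psi_1$ enters only through $\psi_1(\Lambda(z,t))-\psi_1(r_1)$, with $r_1>0$. Part (ii) follows from (i) and the delta method.

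*Step 5: bootstrap.* By Lemma B.2, $\sqrt n\,\widehat A^*(\varphi)$ converges unconditionally to an element of $C_0$, and Steps 1 to 4 apply to $\widehat A^*$. Subtracting the two expansions gives
$$\sqrt n\,\mathcal L(\widehat\varphi^*-\widehat\varphi)=-\Gamma^{-1}\sqrt n\,\{\widehat A^*(\varphi)-\widehat A(\varphi)\}+o_P(1),$$
and likewise for the survival curves. A remainder that is $o_P(1)$ jointly is also negligible conditionally on the data, in probability. Lemma B.2(i) then yields (iii). $\square$
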